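# When Drafts Are Rejected: Dynamic Regret Meets a Counting Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding speeds up a large language model by letting a small draft model propose tokens for it to check. Qian et al. (2026) showed that when the draft is updated online, its dynamic regret controls the acceleration rate. Their proof computes the expected length of a round as a geometric sum and then relaxes it through five inequalities. We observe that this sum is not needed: *a round loses tokens only through a rejection, and it then loses at most $k$ of them*, where $k$ is the draft length. This count, Pinsker's inequality and one use of Jensen's inequality prove the full theorem, with the coefficient $k+1$ of the regret term improved to $k$. The same count gives a per-token version without the i.i.d. assumption.

## 1. Introduction

Large language models produce text one token per forward pass, which makes long outputs slow. *Speculative decoding* (Leviathan et al., 2023; Chen et al., 2023) reduces this cost. A draft model proposes $k$ tokens and the target model checks them in one pass, so a round can output as many as $k+1$ tokens.

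Each check also shows where the draft was wrong, and Liu et al. (2024) used this signal to train the draft during deployment. Qian et al. (2026) cast the process as online learning in their OnlineSPEC framework. Their main theorem bounds the *acceleration rate* $\gamma$ over $T$ rounds in terms of the *dynamic regret* $\mathrm{Reg}_T$:

$$
\frac{k+1}{(\alpha k+1)\bigl(1+(k+1)\sqrt{\mathrm{Reg}_T/(2T)}\bigr)}\;\le\;\gamma\;\le\;\frac{k+1}{\alpha k+1},
\tag{1}
$$

where $\alpha$ is the cost of a draft pass relative to a target pass. Their proof starts from the geometric-sum formula of Leviathan et al. (2023). It then applies two exponential inequalities, Pinsker's inequality, and the Cauchy–Schwarz inequality twice. An earlier bound of Sandler et al. (2025) offers another route to (1), but it rests on the same formula and must also be relaxed.

In this work, we count rejections instead. Suppose that a round has expected length $\mu$ and rejects each tested token with probability $\delta$. The round tests no more tokens than it outputs, so it contains a rejection with probability at most $\delta\mu$. A rejection costs at most $k$ of the $k+1$ possible tokens. Hence

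$$
k+1-\mu\le k\delta\mu,\qquad\text{that is,}\qquad \mu\ge\frac{k+1}{1+k\delta}.
$$

This already has the form of (1). It remains only to bound $\delta$ by Pinsker's inequality and to average over rounds.

**Organization.** Section 2 gives the setting and the main result, Section 3 treats dependent positions, and Section 4 concludes. Related work is in Appendix A and complete proofs are in Appendix B.

## 2. A Counting View of Speculative Decoding

We first describe the decoding process and then state the guarantee.

### 2.1 Problem Formulation

The vocabulary is finite and logarithms are natural. Let $p$ be the target model and $q_{\mathbf w}$ the draft model with parameter $\mathbf w$. The history $\mathcal H_t$ before round $t\in\{1,\dots,T\}$ determines the context $\mathbf x_t$ and the parameter $\mathbf w_t$. The round has three stages.

- *Draft.* Sample $x_1,\dots,x_k$ autoregressively from $q_{\mathbf w_t}$.
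- *Verify.* Test these tokens in order, stopping at the first rejection. Token $x_i$ is accepted with probability $\min\{1,\,p(x_i\mid\mathbf x_t,x_{<i})/q_{\mathbf w_t}(x_i\mid\mathbf x_t,x_{<i})\}$, using a fresh coin. Output the accepted tokens and one more: a correction if there was a rejection, and a new target token otherwise.
- *Update.* Observe a loss function $f_t$ and choose $\mathbf w_{t+1}$ by any rule.

Let $N_t\in\{1,\dots,k+1\}$ be the number of tokens output in round $t$, so that the whole output has length $|\hat{\mathbf x}|=\sum_t N_t$. If a draft pass takes time $a$ and a target pass takes time $A$, the acceleration rate is

$$
\gamma\triangleq\frac{A\,\mathbb E|\hat{\mathbf x}|}{T(ak+A)}=\frac{\mathbb E|\hat{\mathbf x}|}{T(\alpha k+1)},\qquad \alpha\triangleq\frac aA.
\tag{2}
$$

By the acceptance rule, a token drawn from a distribution $Q$ and tested against a distribution $P$ is rejected with probability

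$$
\sum_x\bigl(Q(x)-P(x)\bigr)_+=\tfrac12\sum_x|P(x)-Q(x)|\triangleq\mathrm{TV}(P,Q).
\tag{3}
$$

*Pinsker's inequality* states that $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$. Appendix B.4 includes a short proof.

### 2.2 From Dynamic Regret to Acceleration

Write $p_t=p(\cdot\mid\mathbf x_t)$, $q_t=q_{\mathbf w_t}(\cdot\mid\mathbf x_t)$ and $\delta_t=\mathrm{TV}(p_t,q_t)$. The dynamic regret against comparators $\mathbf w_1^\star,\dots,\mathbf w_T^\star$ is

$$
\mathrm{Reg}_T\triangleq\sum_{t=1}^T r_t,\qquad r_t\triangleq f_t(\mathbf w_t)-f_t(\mathbf w_t^\star).
$$

**Assumption 1.** The following hold in every round $t$.

*(i)* For each $i\le k$, given $\mathcal H_t$ and the event that token $i$ is tested, that token is rejected with probability at most $\delta_t$.

*(ii)* The loss is $f_t(\mathbf w)=-\mathbb E_{x\sim p_t}\log q_{\mathbf w}(x\mid\mathbf x_t)$, and the comparator satisfies $q_{\mathbf w_t^\star}(\cdot\mid\mathbf x_t)=p_t$. Thus $r_t=\mathrm{KL}(p_t\|q_t)$.

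**Remark 1 (Relation to the Original Hypotheses).** Both conditions hold in the setting of Qian et al. (2026). Their i.i.d. assumption gives every position of a round the acceptance rate $1-\delta_t$, which is *(i)* with equality. The matching comparator is introduced in their Remark 1 and used in their proof. Some such condition is necessary, since choosing $\mathbf w_t^\star=\mathbf w_t$ gives any draft zero regret.

We first bound the length of the output.

**Lemma 1 (Output Length).** *Under Assumption 1,*

$$
\frac{(k+1)T}{1+k\sqrt{\mathbb E[\mathrm{Reg}_T]/(2T)}}\;\le\;\mathbb E|\hat{\mathbf x}|\;\le\;(k+1)T.
$$

Dividing by the running time gives the main result.

**Theorem 1 (Acceleration Rate).** *Under Assumption 1, for all $T,k\ge1$, all $\alpha\ge0$ and every update rule,*

$$
\frac{k+1}{(\alpha k+1)\bigl(1+k\sqrt{\mathbb E[\mathrm{Reg}_T]/(2T)}\bigr)}\;\le\;\gamma\;\le\;\frac{k+1}{\alpha k+1}.
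$$

Increasing the coefficient of the square root from $k$ to $k+1$ recovers (1). If the expected regret is infinite, the lower bounds are read as zero. The proofs are in Appendices B.1 and B.2.

**Remark 2 (Random Regret).** Regret depends on the sampled text, whereas (1) treats it as a number. Theorem 1 covers the cases where that number is a deterministic regret, the expected regret, or an almost sure upper bound. One may also read (1) along a single run, with $\sum_t\mathbb E[N_t\mid\mathcal H_t]$ as the expected length. The proof gives that version too, as Eq. (7).

**Remark 3 (Why Pinsker's Inequality Remains).** Every proof of (1) also proves Pinsker's inequality. Take $T=1$ and models that ignore the context, with $\delta_1>0$. The mean waiting time for a rejection is $1/\delta_1$, so $\mathbb E N_1\le1/\delta_1$ for every $k$. Multiplying (1) by $\alpha k+1$ and letting $k\to\infty$ gives $\delta_1\le\sqrt{r_1/2}$.

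## 3. Counting with Dependent Positions

In a real language model, the rejection probability changes from one position to the next. The geometric-sum formula then fails, but rejections can still be counted. Define the excess cross-entropy over all tested positions by

$$
\Lambda_T\triangleq\sum_{t=1}^T\ \sum_{i=1}^{\min\{N_t,k\}}\mathrm{KL}\bigl(p(\cdot\mid\mathbf x_t,x_{<i})\,\big\|\,q_{\mathbf w_t}(\cdot\mid\mathbf x_t,x_{<i})\bigr).
$$

**Proposition 1 (Per-Token Guarantee).** *For arbitrary models and update rules, without Assumption 1,*

$$
\gamma\;\ge\;\frac{k+1}{(\alpha k+1)\bigl(1+k\sqrt{\mathbb E[\Lambda_T]/(2\,\mathbb E|\hat{\mathbf x}|)}\bigr)}.
$$

This is the bound of Theorem 1 with excess loss per output token in place of regret per round. Since $|\hat{\mathbf x}|\ge T$, it remains true with $\mathbb E|\hat{\mathbf x}|$ replaced by $T$. The proposition is not used in the proof of Theorem 1.

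## 4. Conclusion

We proved the acceleration theorem of Qian et al. (2026) by charging the tokens that a round loses to its rejection. The rational form of the bound comes directly from this count, so the distribution of the round length is never computed. The argument also improves the coefficient of the regret term and extends to dependent positions.

## References

Amdahl, G. M. Validity of the single processor approach to achieving large scale computing capabilities. In *AFIPS Spring Joint Computer Conference*, pp. 483–485, 1967.

Chen, C., Borgeaud, S., Irving, G., Lespiau, J.-B., Sifre, L., and Jumper, J. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. In *ICML*, pp. 19274–19286, 2023.

Liu, X., Hu, L., Bailis, P., Cheung, A., Deng, Z., Stoica, I., and Zhang, H. Online speculative decoding. In *ICML*, pp. 31131–31146, 2024.

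Nishiyama, T. and Sason, I. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22(5):563, 2020. arXiv:2004.11197.

Qian, Y.-Y., Wu, H.-C., Fu, Y., Zhang, H., and Zhao, P. When drafts evolve: Speculative decoding meets online learning. In *ICML*, 2026. arXiv:2603.12617.

Sandler, J., Üstün, A., Romanelli, M., Hooker, S., and Fioretto, F. The disparate impacts of speculative decoding. arXiv:2510.02128, 2025.

Sharma, A. TVP: TV is almost all you need for speculative decoding. arXiv:2611.00588, 2026.

Wald, A. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15(3):283–296, 1944.

Yin, M., Chen, M., Huang, K., and Wang, M. A theoretical perspective for speculative decoding algorithm. In *NeurIPS*, 2024. arXiv:2411.00841.

Zhou, Y., Lyu, K., Rawat, A. S., Menon, A. K., Rostamizadeh, A., Kumar, S., Kagy, J.-F., and Agarwal, R. DistillSpec: Improving speculative decoding via knowledge distillation. In *ICLR*, 2024. arXiv:2310.08461.

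## A. Related Work

**Bounds through the geometric sum.** Leviathan et al. (2023) established (3). They also showed that an i.i.d. round with rejection rate $\delta$ has expected length $g(\delta)=\sum_{j=0}^k(1-\delta)^j$. The online formulation, the statement (1) and the identification of regret with cumulative KL divergence are due to Qian et al. (2026).

For a fixed draft and a distribution over contexts, Sandler et al. (2025, Theorem 1) bound the mean of $g$ from below by $g(\varepsilon)$, where $2\varepsilon^2$ is the mean KL divergence. They do not consider regret, but their argument applies to a uniformly random round. It yields (1) after a further lower bound on $g(\varepsilon)$ for $\varepsilon\le1$ and a separate, trivial case for $\varepsilon>1$. The pairing of Pinsker's inequality with convexity thus belongs to these two earlier works.

**Counting rejections.** Zhou et al. (2024, Section 3) note that the number of rounds equals the number of rejections plus the number of fully accepted blocks, and then pass to unlimited draft length. In that regime, they and Yin et al. (2024, Theorem 1) express the expected number of rejections as a sum of total variation distances. We use the same bookkeeping while keeping the draft length finite. Sharma (2026) gives different lower bounds for dependent positions, in terms of position-weighted losses.

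**Classical tools.** Inequality (5) below is an elementary instance of the argument behind Wald's identity (Wald, 1944). The quantity $(k+1)/(1+k\delta)$ is the speedup in Amdahl's law with $k+1$ processors and serial fraction $\delta$ (Amdahl, 1967). The proof of Pinsker's inequality in Appendix B.4 is known; see Nishiyama and Sason (2020).

**Comparison with existing proofs.** The table lists what each route to (1) uses besides (3) and Pinsker's inequality, which all three share.

| Step | Qian et al. (2026) | Via Sandler et al. (2025) | This paper |
|---|---|---|---|
| Analysis of one round | geometric sum | geometric sum | rejection count |
| Conversion to a rational bound | two exponential inequalities | estimate of $g(\varepsilon)$ and a case split | none |
| Averaging | Cauchy–Schwarz twice | once for $g$, once for Pinsker's bound | Jensen once |

## B. Proofs

### B.1 Proof of Lemma 1

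*Proof.* The upper bound holds because $N_t\le k+1$. For the lower bound, we may assume that $\mathbb E[\mathrm{Reg}_T]<\infty$. Write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given $\mathcal H_t$, and let $\mu_t=\mathbb E_t N_t$.

**Step 1: Count.** Let $R_t$ be the indicator that round $t$ contains a rejection. The round outputs $k+1$ tokens if $R_t=0$ and at least one token if $R_t=1$, so

$$
k+1\le N_t+kR_t.
\tag{4}
$$

Token $i\le k$ is tested exactly when $N_t\ge i$. By Assumption 1*(i)*,

$$
\mathbb E_tR_t\le\sum_{i=1}^k\delta_t\,\mathbb P_t(N_t\ge i)\le\delta_t\mu_t.
\tag{5}
$$

Taking $\mathbb E_t$ in (4) therefore gives $k+1\le\mu_t(1+k\delta_t)$. Since $\delta_t\le\sqrt{r_t/2}$ by Pinsker's inequality and Assumption 1*(ii)*,

$$
\mu_t\ge\varphi(r_t),\qquad\text{where}\quad\varphi(r)\triangleq\frac{k+1}{1+k\sqrt{r/2}}.
\tag{6}
$$

**Step 2: Average.** The function $\varphi$ is convex on $[0,\infty)$, being the reciprocal of a positive concave function. Jensen's inequality, applied to a uniformly random round of a random run, gives

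$$
\frac{\mathbb E|\hat{\mathbf x}|}{T}=\frac1T\sum_{t=1}^T\mathbb E\mu_t\ge\frac1T\sum_{t=1}^T\mathbb E\varphi(r_t)\ge\varphi\!\left(\frac{\mathbb E[\mathrm{Reg}_T]}{T}\right).\qquad\square
$$

Averaging (6) over $t$ alone gives the single-run version mentioned in Remark 2:

$$
\frac1T\sum_{t=1}^T\mu_t\ge\varphi\!\left(\frac{\mathrm{Reg}_T}{T}\right)\quad\text{almost surely.}
\tag{7}
$$

### B.2 Proof of Theorem 1

*Proof.* Divide both bounds of Lemma 1 by $T(\alpha k+1)$ and use (2). $\square$

The i.i.d. hypothesis can also be read as saying that the pairs of target and draft distributions at the $k$ positions are themselves drawn independently from a common law. In that case, condition on the history before these draws and replace $\delta_t$ and $r_t$ by their conditional means. The inequality $2\delta_t^2\le r_t$ survives this averaging, and the proofs of Lemma 1 and Theorem 1 are otherwise unchanged.

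### B.3 Proof of Proposition 1

*Proof.* Let $L=\mathbb E|\hat{\mathbf x}|$, and assume that $\mathbb E[\Lambda_T]<\infty$, as the claim is otherwise trivial. For $i\le k$, let $I_{t,i}=\mathbf 1\{N_t\ge i\}$, and let $\delta_{t,i}$ be the total variation distance between target and draft at the prefix $(\mathbf x_t,x_{<i})$.

Both quantities are determined by $\mathcal H_t$, the first $i-1$ draft tokens and their coins. Given this information, (3) shows that token $i$ is tested and rejected with probability $I_{t,i}\delta_{t,i}$. By the Cauchy–Schwarz and Pinsker inequalities, and since $\sum_iI_{t,i}\le N_t$,

$$
\mathbb E\sum_tR_t=\mathbb E\sum_{t,i}I_{t,i}\delta_{t,i}
\le\sqrt{\mathbb E\sum_{t,i}I_{t,i}}\ \sqrt{\mathbb E\sum_{t,i}I_{t,i}\delta_{t,i}^2}
\le\sqrt{\frac{L\,\mathbb E[\Lambda_T]}{2}}.
$$

Inequality (4) holds without any assumption. Summing it over $t$ and taking expectations gives

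$$
(k+1)T\le L\Bigl(1+k\sqrt{\mathbb E[\Lambda_T]/(2L)}\Bigr).
$$

The claim follows from (2). $\square$

### B.4 Proof of Pinsker's Inequality

*Proof.* We may assume that $\mathrm{KL}(P\|Q)<\infty$, so that $P$ vanishes outside the support of $Q$. All sums below are over that support. Let $M_s=(1-s)P+sQ$ and $F(s)=\mathrm{KL}(P\|M_s)$. Then $F$ is continuously differentiable on $[0,1]$ and $F(0)=0$.

For $0<s\le1$, the identities $P=M_s+s(P-Q)$ and $\sum(P-Q)=0$ give

$$
F'(s)=\sum\frac{P\,(P-Q)}{M_s}=s\sum\frac{(P-Q)^2}{M_s}\ge s\Bigl(\sum|P-Q|\Bigr)^2=4s\,\mathrm{TV}(P,Q)^2,
$$

where the inequality is Cauchy–Schwarz with $\sum M_s=1$. Integrating over $[0,1]$ yields $\mathrm{KL}(P\|Q)=F(1)\ge2\,\mathrm{TV}(P,Q)^2$. $\square$

## C. Limitation

Our contribution is a simpler proof, and we do not claim that the resulting bound is optimal. For i.i.d. positions and $\varepsilon\le1$, the unrelaxed bound $g(\varepsilon)$ of Sandler et al. (2025) is at least as strong as both (1) and Theorem 1. As in the original theorem, the cost model (2) omits the time spent updating the draft.
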